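# Factored Gradient Descent from a Unit-Scale Random Start: Generalized Eigenspaces and Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A Riemannian solver for the top-$k$ generalized eigenspace orthonormalizes its iterate and solves a linear system at every step. If the constraint is replaced by a quartic term and the linear solver by a fixed polynomial, what remains is gradient descent on a slightly distorted matrix factorization loss. Matrix sensing leads to the same kind of loss. Existing rates for this iteration with $k>1$ rely on a good initial guess, a vanishingly small start, or added noise. We show that an ordinary Gaussian start suffices, provided that the step-size and the distortion are small.

For a positive semidefinite $n\times n$ target of rank $k$ and condition number $\kappa$, gradient descent with $k$ columns reaches accuracy $\epsilon$ in $\mathrm{poly}(k,\kappa)\log(n/\epsilon)$ iterations with high probability. The step-size and the restricted isometry constant are $1/\mathrm{poly}(k,\kappa)$, independently of $n$. Rectangular targets are covered with the usual balancing term. For an arbitrary symmetric-definite matrix pair, we obtain global linear convergence even when the $k$-th eigenvalue is repeated. In that case the step-size and the solver tolerance are inverse polynomial in $k$, $\log n$, the logarithm of the condition number, and the inverse structured gap.

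## 1 INTRODUCTION

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite. Xu and Li (2020) compute a top-$k$ generalized eigenspace of $(A,B)$ by inexact gradient ascent on the manifold $X^\top BX=I$. They prove a linear rate governed by a *structured gap* $\Delta_\dagger$, which stays positive when $\lambda_k=\lambda_{k+1}$. Their proof follows the determinant of the overlap between the iterate and the target. At a random start this determinant is polynomially small in $n$, and it enters their step-size condition.

This difficulty is shared by any argument that follows the initial signal. The signal has size about $n^{-1/2}$, so an error of fixed relative size can overwhelm it. The error may come from discretization, from an inexact solver, or from incomplete measurements. We ask whether a gradient method still converges quickly when its errors are much larger than this signal.

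We study the question for the unconstrained iteration
$$X_{t+1}=X_t-\eta\,\Theta\,\nabla f(X_t),\qquad X_t\in\mathbb R^{n\times k},\tag{1}$$
applied to
$$f(X)=\tfrac14\|XX^\top-A\|_F^2+\tfrac14\big\langle XX^\top-A_k,\ \mathcal E(XX^\top-A_k)\big\rangle .\tag{2}$$
Here the coordinates are whitened so that $B=I$, and $A_k$ is the part of $A$ belonging to its $k$ largest eigenvalues. The matrix $\Theta\approx I$ models an inexact linear solver. The operator $\mathcal E\approx0$ models the measurements in matrix sensing.

Theorem 6.1 shows that (1) converges globally and linearly from a Gaussian start of unit scale or smaller. It assumes $\lambda_k>0$ and small $\eta$, $\Theta-I$ and $\mathcal E$. A repeated $k$-th eigenvalue is allowed when $\mathcal E=0$. For low-rank targets the smallness conditions do not involve $n$, and the iteration count is logarithmic in $n$. To our knowledge, this is the first such guarantee for unperturbed gradient descent on rank-$k$ matrix sensing from a random start that is not small.

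The proof follows the derivative of $X_T$ with respect to $X_0$. If the subspace at time $T$ still misses a dominant direction, this derivative must be exponentially large. On the other hand, the derivative can be that large only on a small set of starting points.

Earlier work is reviewed in Section 2. Sections 3–5 set up the notation, the applications and the eigensolver. Section 6 states the theorem and its lemmas, and the supplementary material contains all proofs.

## 2 RELATED WORK

Ge et al. (2016) and Allen-Zhu and Li (2017) compute generalized eigenspaces by inexact power and shift-and-invert iterations. Their dependence on the gap is much better than ours, but their analyses concern different iterations and do not cover sensing losses. For Riemannian gradient descent, Xu and Li (2021) give a tight analysis when $k=1$. Alimisis and Vandereycken (2022) give rates for $k>1$ from starts within distance $\pi/2$ of a solution. Unconstrained formulations of the eigenproblem go back at least to Auchmuty (1989), and Chapman et al. (2024) use the quartic one for canonical correlation analysis. We do not claim the formulation as new.

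Under a restricted isometry condition, matrix sensing has no spurious local minima (Bhojanapalli et al., 2016), and gradient descent avoids strict saddles almost surely (Lee et al., 2019). These facts give no useful rate, since escaping strict saddles can take exponential time (Du et al., 2017). Rates are known in three main settings:

- with injected noise (Jin et al., 2017);
- from a spectral initialization (Tu et al., 2016);
- from a start so small that the early iterations imitate a power method (Li et al., 2018; Stöger and Soltanolkotabi, 2021; Soltanolkotabi et al., 2023).

Chen et al. (2019) handle a unit-scale start for phase retrieval, which has rank one. Hou et al. (2020) treat random starts for a different method, which runs on the manifold of low-rank matrices.

The closest work is Chen et al. (2023). They consider (1) with $\Theta=I$, $\mathcal E=0$ and a unit-scale start, for $A\succeq0$ with distinct leading eigenvalues. Their $O(\log n)$ bound is conditional on a bound for the transition times between saddles (their Assumption 6), which they leave open. Our bounds need no such assumption, at the price of a smaller step-size than theirs.

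We borrow three classical ideas. The unperturbed gradient flow is a Riccati equation and can be linearized, as is done for Oja's flow by Yan et al. (1994). Lemma 6.5 is an adjoint version of this that tolerates perturbations and ill-conditioned factors. Lemma 6.6 is a discrete form of logarithmic convexity (Agmon and Nirenberg, 1967). The subdivision of curves in Lemma 6.8 follows the method of Yomdin (1987).

## 3 FACTORED OPTIMIZATION AND RESTRICTED ISOMETRY

Throughout, $1\le k<n$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Matrix spaces carry the Frobenius inner product, and $\Omega\in\mathbb R^{n\times k}$ has independent standard normal entries.

For a self-adjoint operator $\mathcal E$ on symmetric matrices, let $\|\mathcal E\|_{[2k]}$ be the least constant such that
$$|\langle N_1,\mathcal E(N_2)\rangle|\le\|\mathcal E\|_{[2k]}\|N_1\|_F\|N_2\|_F$$
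for all symmetric $N_1,N_2$ of rank at most $2k$. Let $N$ be such a matrix and let $Y\in\mathbb R^{n\times k}$. Testing against $vv^\top$ and $(VY^\top+YV^\top)/2$ gives
$$\|\mathcal E(N)\|_2\le\|\mathcal E\|_{[2k]}\|N\|_F,\qquad \|\mathcal E(N)Y\|_F\le\|\mathcal E\|_{[2k]}\|N\|_F\|Y\|_2.\tag{3}$$

A linear map $\mathcal S$ has the *$(4k,\delta)$ restricted isometry property* (RIP) if
$$\big|\|\mathcal S(N)\|^2-\|N\|_F^2\big|\le\delta\|N\|_F^2$$
for all $N$ in its domain of rank at most $4k$. On symmetric matrices, polarization then gives $\|\mathcal S^*\mathcal S-\mathrm{Id}\|_{[2k]}\le\delta$. With high probability, $nk\,\mathrm{poly}(1/\delta)$ normalized Gaussian measurements have this property (Candès and Plan, 2011).

## 4 MATRIX SENSING

Let $M^\star\succeq0$ have rank $k$ and norm one. The loss
$$\tfrac14\|\mathcal S(XX^\top-M^\star)\|^2\tag{4}$$
is (2) with $A=A_k=M^\star$ and $\mathcal E=\mathcal S^*\mathcal S-\mathrm{Id}$.

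Now let $M^\star\in\mathbb R^{n_1\times n_2}$ have rank $k$ and norm $1/2$. Put $n=n_1+n_2$ and split $X$ into row blocks $X_1,X_2$. The balanced loss is
$$\|\mathcal S(X_1X_2^\top-M^\star)\|^2+\tfrac14\|X_1^\top X_1-X_2^\top X_2\|_F^2 .\tag{5}$$
Expanding the squares shows that (5) equals (2) up to an additive constant, with
$$A=2\begin{pmatrix}0&M^\star\\M^{\star\top}&0\end{pmatrix},\qquad\langle N,\mathcal E(N)\rangle=4\big(\|\mathcal S(N_{12})\|^2-\|N_{12}\|_F^2\big).$$
The upper right block of $A_k$ is $M^\star$, and the $(4k,\delta)$ RIP gives $\|\mathcal E\|_{[2k]}\le2\delta$.

In both cases $A$ has at most $2k+1$ distinct eigenvalues. Moreover $\lambda_k=1/\kappa$ and $\lambda_{k+1}\le0$, where $\kappa=\sigma_1(M^\star)/\sigma_k(M^\star)$.

## 5 ALGORITHM

Suppose that the generalized eigenvalues of $(A,B)$ lie in $[-L,L]$ and that the eigenvalues of $B$ lie in $[b/\kappa_B,b]$. Chebyshev iteration provides a polynomial $q$ of degree $O(\sqrt{\kappa_B}\log(2/\delta))$ with $|1-xq(x)|\le\delta$ on the latter interval.

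> **Algorithm 1** Factored generalized eigensolver
>
> 1. Set $\tilde A=(A+2LB)/(3L)$ and $X_0=\Omega/\sqrt{nb}$.
> 2. For $t=0,\dots,T-1$, set $X_{t+1}=X_t+\eta\,q(B)\big(\tilde AX_t-BX_t(X_t^\top BX_t)\big)$.
> 3. Return a $B$-orthonormal basis of the column space of $X_T$.

The matrices $B^{1/2}X_t$ follow (1) with target $B^{-1/2}\tilde AB^{-1/2}$, with $\Theta=Bq(B)$, and with $\mathcal E=0$. The target has its spectrum in $[1/3,1]$ and structured gap $\Delta_\dagger/(3L)$. Canonical correlation analysis is included, with $L=1$ and block size $k$, through the matrix pair in Section 4 of Xu and Li (2020).

## 6 ANALYSIS

Except in Corollary 6.3, $A$ now denotes the symmetric target in (2). It is scaled so that $\|A\|_2\le1$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, of which $d$ are distinct. We fix corresponding orthonormal eigenvectors $u_i$ and write $\mathcal U_j=\mathrm{span}(u_1,\dots,u_j)$.

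**Structure of Solution Space.** We adopt the description of Xu and Li (2020). If $\lambda_k>\lambda_{k+1}$, put $k'=k''=k$. Otherwise let $k'+1,\dots,k''$ be the indices of the eigenvalues equal to $\lambda_k$. With $\lambda_0=+\infty$ and $\lambda_{n+1}=-\infty$, define
$$\Delta_\dagger=\min\{\lambda_{k'}-\lambda_{k'+1},\ \lambda_{k''}-\lambda_{k''+1}\}.$$
The top-$k$ eigenspaces are the $k$-dimensional spaces $\mathcal U$ with $\mathcal U_{k'}\subseteq\mathcal U\subseteq\mathcal U_{k''}$. Let $\mathcal M_\star$ be the set of the matrices $P_{\mathcal U}AP_{\mathcal U}$, where $P_{\mathcal U}$ is the orthogonal projector onto such a space. If $\lambda_k>\lambda_{k+1}$, its only element is $A_k$.

**Potential Functions.** For $X$ of full column rank, let $Q$ and $Q_\perp$ be orthonormal bases of $\mathrm{col}(X)$ and of its complement. Put
$$S=Q^\top AQ,\qquad W=Q_\perp^\top AQ,\qquad R=Q_\perp^\top AQ_\perp .$$
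We measure the advantage of the best missing direction by
$$\Gamma(X)=\lambda_{\max}(R)-\max\{\lambda_{\min}(S),0\}.$$
We also write $\phi_j(X)$ for the largest of the $\min\{j,k\}$ principal angles between $\mathrm{col}(X)$ and $\mathcal U_j$, with $\phi_0=0$.

**Theorem 6.1** *Let $0<\Delta\le\min\{\Delta_\dagger,\lambda_k\}$, and assume that $\mathcal E=0$ or $\lambda_k>\lambda_{k+1}$. Let $\Theta$ be symmetric, with $\|\Theta-I\|_2\le\delta$, and let $\|\mathcal E\|_{[2k]}\le\delta$. Start (1) at $X_0=\Sigma\Omega$, where $\Sigma$ is a fixed $n\times n$ matrix with singular values in $[\omega,1]$ and $\omega>0$. For $p\in(0,1)$, put*
$$K=\log\frac n{p\,\omega}+\frac k{\Delta^6}\log^2\frac{2k}\Delta,$$
*and suppose that*
$$\max\{\eta,\ \sqrt k\,\delta\}\le\frac{c\,\Delta^2}{\min\{K,\ d^4\}}.\tag{6}$$
*Then, with probability at least $1-p-\Pr(\|X_0\|_2>3)$, for every $\epsilon\in(0,1)$,*
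$$\min_{M\in\mathcal M_\star}\|X_tX_t^\top-M\|_F\le\epsilon\quad\text{for all}\quad t\ge\frac C{\eta\Delta\lambda_k}\Big(K+\log\frac1\epsilon\Big).$$

If $\|\Sigma\|_2\le n^{-1/2}$, the standard Gaussian norm bound gives $\Pr(\|X_0\|_2>3)\le e^{-n/2}$. Substituting the data of Sections 4 and 5 yields two corollaries.

**Corollary 6.2** *Let $\mathcal S$ have the $(4k,\delta)$ RIP with $\delta\le c\,\kappa^{-2}k^{-9/2}$. Run gradient descent on (4) or (5) with $\eta=c\,\kappa^{-2}k^{-4}$, from $X_0=\alpha\Omega/\sqrt n$ with any $\alpha\in(0,1]$. With probability at least $1-p-e^{-n/2}$, it recovers $M^\star$ to Frobenius error $\epsilon$ after*
$$O\Big(k^4\kappa^4\Big(\log\frac n{p\,\alpha\,\epsilon}+k\kappa^6\log^2(2k\kappa)\Big)\Big)$$
*iterations.*

**Corollary 6.3** *For the pair $(A,B)$ of Section 5, define $K$ with $\Delta=\min\{\Delta_\dagger/L,1\}/3$ and $\omega=(n\kappa_B)^{-1/2}$. Take $\eta=\sqrt k\,\delta=c\Delta^2/K$. With probability at least $1-p-e^{-n/2}$, Algorithm 1 is within chordal distance $\epsilon$, in the metric $B$, of a top-$k$ generalized eigenspace after*
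$$O\big(\Delta^{-3}K(K+\log(1/\epsilon))\big)$$
*iterations. Each iteration uses one block product with $A$ and $O(\sqrt{\kappa_B}\log(2K))$ block products with $B$.*

For the second corollary we also use that $\lambda_k\|Q_\perp^\top P_{\mathcal U}\|_F\le\|XX^\top-P_{\mathcal U}AP_{\mathcal U}\|_F$ in whitened coordinates.

We now list the steps of the proof. A change of variables removes $\Theta$ and turns (1) into $X_{t+1}=\Phi(X_t)$, where
$$\Phi(X)=X-\eta\nabla F(X),\qquad F(X)=\tfrac14\langle XX^\top,\mathcal L(XX^\top)\rangle-\tfrac12\langle A',XX^\top\rangle ,$$
with $\mathcal L$ self-adjoint and $A'$ symmetric. We call this iteration *$\xi$-perturbed* if
$$\eta\le\xi,\qquad\|A'-A\|_2\le\xi,\qquad\|\mathcal L-\mathrm{Id}\|_{[2k]}\le\xi/\sqrt k .$$
The lemmas concern such an iteration, with $\xi$ below a small absolute constant. We write $M_t=X_tX_t^\top$, $G_t=X_t^\top X_t$ and $\mathcal B=\{X:\|X\|_2\le4\}$.

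**Lemma 6.4** *The following hold.*

*(i) $\Phi$ maps $\mathcal B$ into itself and preserves rank there. On $\mathcal B$, the Hessian of $F$ has norm at most $C$ and is $C$-Lipschitz.*

*(ii) There is an absolute $C_1\ge1$ such that $\|\Phi(X+V)-\Phi(X)\|_F\le e^{C_1\eta}\|V\|_F$ for $X\in\mathcal B$ and complex $V$ with $\|V\|_F\le1$. Here $\Phi$ is extended as a polynomial map.*

*(iii) If $X_0\in\mathcal B$, then $F(X_{t+1})\le F(X_t)-\frac\eta2\|\nabla F(X_t)\|_F^2$ and $\sum_t\eta\|\nabla F(X_t)\|_F^2\le Ck$.*

*(iv) If $X_0\in\mathcal B$, then $X_{t+1}=(I+\eta A+\eta D'_t)X_t(I-\eta G_t)$ with $\|D'_t\|_2\le C\xi$.*

The next lemma is the main structural fact. In suitable variables, the adjoint of the linearized iteration has constant coefficients, up to a small relative error. To state it, define
$$Y_0=I_k,\qquad Y_{t+1}=Y_t(I-\eta G_t),\qquad\hat X_t=\begin{pmatrix}X_t\\Y_t\end{pmatrix},\qquad\hat A=\begin{pmatrix}A&0\\0&0_k\end{pmatrix}.$$

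**Lemma 6.5** *Let $X_0\in\mathcal B$, and let $w_T\in\mathbb R^{n\times k}$ be such that $X_T^\top w_T$ is symmetric. For $t<T$ put $w_t=D\Phi(X_t)w_{t+1}$. Let $\mu_t=w_t\hat X_t^\top$ and $\nu_t=M_t\mu_t$. Then*
$$\begin{aligned}\mu_t&=\mu_{t+1}+\eta\,(A\mu_{t+1}-\mu_{t+1}\hat A-2\nu_{t+1})+e_t,\\ \nu_t&=\nu_{t+1}-\eta\,(A\nu_{t+1}+\nu_{t+1}\hat A)+e'_t,\end{aligned}$$
*with $\|e_t\|_F+\|e'_t\|_F\le C\eta\xi\|\mu_{t+1}\|_F$.*

No lower bound on the singular values of $X_t$ is needed here. The following lemma shows that growth in such a system survives the errors.

**Lemma 6.6** *Let $\mathcal T$ be a self-adjoint operator on a Euclidean space, with norm at most $2$ and at most $d'$ distinct eigenvalues. Let $\eta\le1/8$, and suppose that*
$$y_{j+1}=y_j+\eta(\mathcal Ty_j+e_j),\qquad\|e_j\|\le\rho\|y_j\|\qquad(0\le j<J).$$
*Assume $\langle y_0,\mathcal Ty_0\rangle\ge q_0\|y_0\|^2$ with $|q_0|\le1$. If $\beta,\rho\in(0,1]$ satisfy*
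$$\rho^2\le\max\Big\{\frac\beta{8\eta J},\ \frac{\beta^2}{16d'^2}\Big\},$$
*then $\|y_J\|\ge\sqrt{\beta/8}\,\big(1+\eta(q_0-\beta)\big)^J\|y_0\|$.*

Together these give a deterministic lower bound on the sensitivity of a slow trajectory.

**Lemma 6.7** *Let $\gamma\in(0,1]$, $\tau=\eta T\ge1/\gamma$ and $\xi=c_0\max\{\gamma/\tau,\gamma^2/d^4\}$, where $c_0$ is a sufficiently small absolute constant. If $X_0\in\mathcal B$ has full rank and $\Gamma(X_T)\ge\gamma$, then*
$$\|D\Phi^T(X_0)\|\ge c\,\gamma^{3/2}\tau^{-1}e^{\gamma\tau/2}.$$

Here $\Phi^T$ is the $T$-fold iterate. A random trajectory is unlikely to be this sensitive.

**Lemma 6.8** *Let $X_0=\Sigma\Omega$, where the singular values of $\Sigma$ lie in $[\omega/2,2]$ and $0<\omega\le1$. Fix $T$, $\theta\in(0,1]$ and $p\in(0,1)$. With probability at least $1-p$, either $X_0\notin\mathcal B$ or*
$$\log\|D\Phi^T(X_0)\|\le3\theta\eta T+C\log\frac n{p\,\omega}+\frac{Ck}{\theta^6}\log^2\frac{2k}\theta .$$

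Once $\Gamma$ is small, the remaining argument is deterministic.

**Lemma 6.9** *Let $\Delta$ be as in Theorem 6.1 and $\xi\le c\Delta^2$. Let $X_0\in\mathcal B$ have full rank, and suppose $\Gamma(X_{T_0})\le\Delta/4$. Then*
$$\max\{\sin\phi_{k'}(X_t),\sin\phi_{k''}(X_t)\}\le\frac\Delta{40},\qquad\sigma_{\min}^2(X_t)\ge\frac{\lambda_k}2$$
*for all*
$$t\ge\frac C{\lambda_k}\Big(T_0+\frac1{\eta\Delta}\log\frac2\Delta+\frac1\eta\log\frac8{\sigma_{\min}(X_0)}\Big).$$

**Lemma 6.10** *Let $\Delta$ be as in Theorem 6.1. Let $X$ have full rank, with $S\succeq0$ and $\lambda_{\max}(R)-\lambda_{\min}(S)\le\Delta/2$. Then $g(X)=\|XX^\top-A\|_F^2-\sum_{i>k}\lambda_i^2$ satisfies*
$$c\,\lambda_k\Delta\min_{M\in\mathcal M_\star}\|XX^\top-M\|_F^2\ \le\ g(X)\ \le\ \frac C\Delta\|(A-XX^\top)Q\|_F^2 .$$

We add four remarks on the scope of Theorem 6.1.

**1)** Larger starts are covered by rescaling. If $\|A\|_2\le L$ and $\|X_0\|_2^2\le9L$, replace $(A,X,\eta)$ by $(A/L,X/\sqrt L,\eta L)$. The gap is then measured relative to $L$.

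**2)** Some logarithmic dependence on $n$ is necessary. With $\Theta=I$ and $\mathcal E=0$ we have $\|u_1^\top X_{t+1}\|\le(1+\eta)\|u_1^\top X_t\|$. From $X_0=\Omega/\sqrt n$, this quantity starts at order $\sqrt{k/n}$.

**3)** For an arbitrary spectrum with $k$ and $\Delta$ fixed, (6) allows $\eta$ of order $1/\log n$, which gives $O(\log^2n)$ iterations. We do not obtain a dimension-free step-size in that generality.

**4)** The powers of $k$ and $\Delta$ are large and have not been optimized. The hypothesis $\lambda_k>0$ excludes overparameterized sensing.

## 7 CONCLUSION

We have shown that factored gradient descent tolerates systematic errors far larger than the signal present in a unit-scale random start. Under the smallness condition (6), neither a spectral initialization, nor a small one, nor injected noise is needed. The result covers matrix sensing at the true rank. It also covers generalized eigenspace computation with a fixed polynomial in place of $B^{-1}$, for any multiplicity of the $k$-th eigenvalue. Gap-independent step-sizes, overparameterized factors, and rectangular problems without the balancing term are not covered and remain to be analyzed.

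## References

S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 20, 1967.

F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. In *ICML*, 2017.

G. Auchmuty. Unconstrained variational principles for eigenvalues of real symmetric matrices. *SIAM J. Math. Anal.*, 20, 1989.

S. Bhojanapalli, B. Neyshabur, and N. Srebro. Global optimality of local search for low rank matrix recovery. In *NIPS*, 2016.

E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 57, 2011.

J. Chapman, L. Wells, and A. Lawry Aguila. Unconstrained stochastic CCA: Unifying multiview and self-supervised learning. In *ICLR*, 2024.

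H. Chen, X. Chen, M. Elmasri, and Q. Sun. Gradient descent in matrix factorization: Understanding large initialization. arXiv:2305.19206, 2023.

Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Math. Program.*, 176, 2019.

S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *NIPS*, 2017.

R. Ge, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. In *ICML*, 2016.

T. Y. Hou, Z. Li, and Z. Zhang. Fast global convergence for low-rank matrix recovery via Riemannian gradient descent with random initialization. arXiv:2012.15467, 2020.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

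J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.

Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. In *COLT*, 2018.

M. Soltanolkotabi, D. Stöger, and C. Xie. Implicit balancing and regularization: Generalization and convergence guarantees for overparameterized asymmetric matrix sensing. In *COLT*, 2023.

D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. In *NeurIPS*, 2021.

S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. In *ICML*, 2016.

Z. Xu and P. Li. A practical Riemannian algorithm for computing dominant generalized eigenspace. In *UAI*, 2020.

Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. In *NeurIPS*, 2021.

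W.-Y. Yan, U. Helmke, and J. B. Moore. Global analysis of Oja's flow for neural networks. *IEEE Trans. Neural Networks*, 5, 1994.

Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 57, 1987.

## SUPPLEMENTARY MATERIAL

### Proof of Lemma 6.4

We have $\nabla F(X)=(\mathcal L(XX^\top)-A')X$. For $X_t\in\mathcal B$, the bound $\|M_t\|_F\le16\sqrt k$ and (3) give
$$X_{t+1}=(I+\eta E_t)X_t,\qquad E_t=A-M_t+D_t,\qquad\|D_t\|_2\le C\xi,\tag{7}$$
with $D_t$ symmetric. The matrix $I+\eta E_t$ is invertible, so rank is preserved.

Write $X_{t+1}=X_t(I-\eta G_t)+\eta(A+D_t)X_t$. The function $x(1-\eta x^2)$ increases on $[0,4]$. Hence
$$\|X_{t+1}\|_2\le4(1-16\eta)+4\eta(1+C\xi)\le4 .$$

Consider the trilinear map $(V_1,V_2,V_3)\mapsto\mathcal L(V_1V_2^\top+V_2V_1^\top)V_3$. By (3), its value has Frobenius norm at most $4$ times the product of the norms of the arguments. In this product any one argument is measured in the Frobenius norm and the other two in the spectral norm. Splitting into real and imaginary parts gives the same bound, with a larger constant, for complex arguments. Expanding the cubic map $\nabla F$ now proves the rest of (i), and also (ii).

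The set $\mathcal B$ is convex, so the Hessian bound gives the descent inequality. Since $|F|\le Ck$ on $\mathcal B$, summing it proves (iii).

For (iv), use $X_t(I-\eta G_t)=(I-\eta M_t)X_t$, the assumption $\eta\le\xi$, and
$$(I+\eta E_t)(I-\eta M_t)^{-1}=I+\eta(A+D_t)(I-\eta M_t)^{-1}.\qquad\blacksquare$$

### Proof of Lemma 6.5

Write $w=w_{t+1}$, and omit the index $t$ from $X,\hat X,M,G,E,D$. Differentiating $\Phi$ gives
$$w_t=(I+\eta E)w-\eta\,\mathcal L(wX^\top+Xw^\top)X.\tag{8}$$
Therefore
$$X^\top w_t=X_{t+1}^\top w-\eta X^\top\mathcal L(wX^\top+Xw^\top)X .$$
By backward induction, $X_t^\top w_t$ is symmetric for every $t\le T$.

In this proof, $O(x)$ denotes a matrix of Frobenius norm at most $Cx\|\mu_{t+1}\|_F$. With $\hat D=\mathrm{diag}(D,0_k)$, we have
$$\hat X_{t+1}=\hat X+\eta(\hat A+\hat D)\hat X-\eta\hat XG.\tag{9}$$
Since $\hat XG=\big(\hat X\,[X^\top\ 0]\big)\hat X$, this has the form $(I+\eta\hat E)\hat X$ with $\|\hat E\|_2\le C$.

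Put $\tilde\mu=w\hat X^\top$. Then $\mu_{t+1}=\tilde\mu(I+\eta\hat E)^\top$, so $\tilde\mu=\mu_{t+1}+O(\eta)$. The matrix $wX^\top$ is a submatrix of $\tilde\mu$, and hence is $O(1)$.

From (9), and from (8) and (3), we obtain
$$\begin{aligned}\mu_{t+1}&=\tilde\mu+\eta\tilde\mu\hat A-\eta\,wG\hat X^\top+O(\eta\xi),\\ \mu_t&=\tilde\mu+\eta(A-M)\tilde\mu-\eta\,wG\hat X^\top-\eta\,Xw^\top X\hat X^\top+O(\eta\xi).\end{aligned}\tag{10}$$

The symmetry of $X_{t+1}^\top w$ says that $w^\top X-X^\top w=\eta(X^\top Ew-w^\top EX)$. Multiply by $X$ on the left and by $\hat X^\top$ on the right:
$$Xw^\top X\hat X^\top-M\tilde\mu=\eta\big(ME\tilde\mu-(Xw^\top)EX\hat X^\top\big)=O(\eta).$$
Now subtract the two lines of (10). The terms $wG\hat X^\top$ cancel, leaving
$$\mu_t-\mu_{t+1}=\eta(A\tilde\mu-\tilde\mu\hat A-2M\tilde\mu)+O(\eta\xi).$$
Replacing $\tilde\mu$ by $\mu_{t+1}$ and $M$ by $M_{t+1}$ costs $O(\eta^2)$. This proves the first recursion.

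By (7),
$$M_t=M_{t+1}-\eta\,(AM_{t+1}+M_{t+1}A-2M_{t+1}^2)$$
up to an error of spectral norm $C\eta\xi$. Multiply this by the first recursion. The terms $M_{t+1}A\mu_{t+1}$ and $2M_{t+1}^2\mu_{t+1}$ each occur once with each sign. What remains is the second recursion. $\blacksquare$

### Proof of Lemma 6.6

For $\theta\in[q_0-\beta,q_0-\beta/2]$, put $\mathcal Q_\theta(y)=\langle y,(\mathcal T-\theta)y\rangle$ and $b=1+\eta\theta$. Then
$$|\mathcal Q_\theta(y)|\le4\|y\|^2,\qquad\mathcal Q_\theta(y_0)\ge\tfrac\beta2\|y_0\|^2,\qquad\tfrac34\le b\le\tfrac98 .$$

Write $y_{j+1}=by_j+\eta v$, where $v=(\mathcal T-\theta)y_j+e_j$. Expanding gives
$$\mathcal Q_\theta(y_{j+1})=b^2\mathcal Q_\theta(y_j)+b\eta\big(\|v-e_j\|^2+\|v\|^2-\|e_j\|^2\big)+\eta^2\mathcal Q_\theta(v).$$
Since $4\eta\le b$, it follows that
$$\mathcal Q_\theta(y_{j+1})\ge b^2\mathcal Q_\theta(y_j)+b\eta\big(\|(\mathcal T-\theta)y_j\|^2-\rho^2\|y_j\|^2\big).\tag{11}$$

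Suppose first that $\rho\le\beta/(4d')$. The open $\rho$-neighborhoods of the eigenvalues cannot cover a closed interval of length $\beta/2$. We can therefore choose $\theta$ at distance at least $\rho$ from the spectrum. The last term of (11) is then nonnegative, and iterating proves the claim.

Otherwise $8\rho^2\eta J\le\beta$. The numbers $\theta_j=q_0-\beta/2-4\rho^2\eta j$, for $j\le J$, lie in the allowed interval. Moreover $\|y_{j+1}\|\ge(1-3\eta)\|y_j\|\ge\frac58\|y_j\|$. Thus (11) gives
$$\mathcal Q_{\theta_{j+1}}(y_{j+1})=\mathcal Q_{\theta_j}(y_{j+1})+4\rho^2\eta\|y_{j+1}\|^2\ge(1+\eta\theta_j)^2\mathcal Q_{\theta_j}(y_j).$$
Iterating again proves the claim. $\blacksquare$

### Proof of Lemma 6.7

Note that $c_0\gamma/\tau\le\xi\le c_0\gamma^2$. For small $c_0$, Lemma 6.6 applies with $\beta=\gamma/8$ and $\rho=C\sqrt\xi$ whenever $J\le T$ and $d'\le4d^2$.

**Step 1: a lower bound for $\hat X_T$.** We claim that every unit vector $r\in\mathbb R^k$ satisfies
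$$\|\hat X_Tr\|\ge c\sqrt{\gamma/\tau}\,(1-\eta\gamma/4)^T.\tag{12}$$

Put $r_T=r$, $r_t=(I-\eta G_t)r_{t+1}$ and $x_t=X_tr_t$. Then $Y_Tr=r_0$, so
$$\|\hat X_Tr\|^2=\|x_T\|^2+\|r_0\|^2 .$$
Lemma 6.4(iv) gives $x_{t+1}=(I+\eta A+\eta D_t')x_t$. Since $x_t=(I-\eta M_t)X_tr_{t+1}$, we also have
$$\|r_{t+1}\|^2-\|r_t\|^2\le2\eta\|X_tr_{t+1}\|^2\le4\eta\|x_t\|^2 .$$
Let $t^*$ be the first index in $\{0,\dots,T\}$ that maximizes $\|x_t\|$. Summing the last inequality gives
$$1\le\|r_0\|^2+4\tau\|x_{t^*}\|^2.\tag{13}$$

If $t^*=0$, then $\|x_{t^*}\|\le4\|r_0\|$, and (12) follows.

Otherwise $\|x_{t^*}\|>\|x_{t^*-1}\|$. Expanding the squared norm shows that the Rayleigh quotient of $A$ at $x_{t^*-1}$ is at least $-C\xi\ge-\gamma/8$. Apply Lemma 6.6 from time $t^*-1$, with $\mathcal T=A$ and $q_0=-\gamma/8$. As $\|x_{t^*}\|\le2\|x_{t^*-1}\|$, it gives
$$\|x_T\|\ge c\sqrt\gamma\,(1-\eta\gamma/4)^T\|x_{t^*}\|.$$
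Together with (13), this proves (12).

**Step 2: backward growth.** Choose a unit vector $a\perp\mathrm{col}(X_T)$ with $a^\top Aa=\lambda_{\max}(R)$. Choose a unit vector $r$ such that $X_Tr$ has Rayleigh quotient $\lambda_{\min}(S)$. Set $w_T=ar^\top$. Then
$$X_T^\top w_T=0,\qquad\mu_T=a(\hat X_Tr)^\top,\qquad\nu_T=0 .$$

Define
$$y_j=(\mu_{T-j},\ \xi^{-1/2}\nu_{T-j}),\qquad\mathcal T(\mu,\nu)=(A\mu-\mu\hat A,\ -A\nu-\nu\hat A).$$
The operator $\mathcal T$ is self-adjoint, has norm at most $2$, and has at most $2d(d+1)\le4d^2$ distinct eigenvalues.

By Lemma 6.5, the $y_j$ satisfy the recursion of Lemma 6.6 with $\rho=C\sqrt\xi$. The coupling term $-2\nu_{T-j}$ is counted as part of the error, since its norm is at most $2\sqrt\xi\|y_j\|$.

The Rayleigh quotient of $\hat A$ at $\hat X_Tr$ is a convex combination of $\lambda_{\min}(S)$ and $0$. Hence the Rayleigh quotient of $\mathcal T$ at $y_0$ is at least $\Gamma(X_T)\ge\gamma$. Lemma 6.6 with $q_0=\gamma$, followed by (12), gives
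$$\|y_T\|\ge c\,\gamma\,\tau^{-1/2}\big[(1+\tfrac78\eta\gamma)(1-\tfrac14\eta\gamma)\big]^T\ge c\,\gamma\,\tau^{-1/2}e^{\gamma\tau/2}.$$

On the other hand,
$$\|y_T\|\le C\xi^{-1/2}\|w_0\|_F\le C\sqrt{\tau/\gamma}\,\|w_0\|_F .$$
Each $D\Phi(X_t)$ is self-adjoint, so $w_0=D\Phi^T(X_0)^*w_T$. Since $\|w_T\|_F=1$, the lemma follows. $\blacksquare$

### Proof of Lemma 6.8

Matrix norms in this proof are Frobenius norms. Let $\Omega'$ be an independent copy of $\Omega$, and define the entire functions
$$X_0(z)=\Sigma(\Omega\cos z+\Omega'\sin z),\qquad X_t(z)=\Phi^t(X_0(z)).$$
With probability at least $1-p/4$,
$$\|\Omega\|+\|\Omega'\|\le8n/p.\tag{14}$$
Steps 1–4 are deterministic and assume (14). Let $\mathcal I=\{s\in[0,1]:X_0(s)\in\mathcal B\}$.

For a large absolute constant $C_2$, set
$$m=\Big\lceil\frac{C_2}\theta\log\frac{2k}\theta\Big\rceil,\qquad\zeta=e^{-m},\qquad\ell=\Big\lfloor\frac m{C_1\eta}\Big\rfloor,\qquad u=\Big\lceil\frac{4m}{\eta\theta}\Big\rceil .$$
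Divide $[0,T)$ into blocks $[a,b)$ of $\ell$ steps, the last possibly shorter. There are $n_b\le2C_1\eta T/m+1$ blocks.

Call the block $[a,b)$ *quiet* for $s\in\mathcal I$ if
$$\sum_{t=a}^{b+u-1}\|X_{t+1}(s)-X_t(s)\|\le c_1\theta ,$$
where $c_1$ is a small absolute constant. Otherwise call it *loud*.

**Step 1: few blocks are loud.** The window $[a,b+u)$ contains at most $Cm/(\eta\theta)$ steps. By the Cauchy–Schwarz inequality, a loud block has
$$\sum_{t=a}^{b+u-1}\eta\|\nabla F(X_t(s))\|^2\ge c\,\theta^3/m .$$
Each step lies in at most $C/\theta$ windows. By Lemma 6.4(iii), every $s\in\mathcal I$ therefore has at most $Ckm/\theta^4$ loud blocks.

**Step 2: quiet trajectories separate slowly.** Suppose that $[a,b)$ is quiet for both $s$ and $s'$. Put $V_t=X_t(s)-X_t(s')$ and assume $\|V_a\|\le\zeta$. We claim that
$$\|V_b\|\le\Lambda\zeta,\qquad\Lambda=e^{2\theta\eta(b-a)}.\tag{15}$$

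We have $V_{t+1}=\mathcal J_tV_t$, where $\mathcal J_t$ is the average of $\mathrm{Id}-\eta\nabla^2F$ over the segment joining $X_t(s')$ to $X_t(s)$. This operator is self-adjoint and invertible, so we may assume that no $V_t$ vanishes.

Let $\varrho_t=\|V_{t+1}\|/\|V_t\|$. From $\|V_{t+1}\|^2=\langle V_t,\mathcal J_tV_{t+1}\rangle$ we get $\|\mathcal J_tV_{t+1}\|\ge\varrho_t\|V_{t+1}\|$. Hence
$$\varrho_{t+1}\ge\varrho_t-\|\mathcal J_{t+1}-\mathcal J_t\|.$$
The Hessian is Lipschitz, so the operator norms on the right sum to at most $Cc_1\eta\theta\le\eta\theta$ over the window.

If $\varrho_t\le1+2\eta\theta$ throughout $[a,b)$, then (15) holds. Otherwise $\varrho_t\ge1+\eta\theta$ throughout $[b,b+u)$. Both trajectories remain in $\mathcal B$, so in that case
$$\|V_b\|\le8\sqrt k\,(1+\eta\theta)^{-u}\le8\sqrt k\,e^{-2m}\le\zeta .$$
This proves (15).

**Step 3: subdivision.** For an interval $I=[s_0-h,s_0+h]$, let $\mathbb D_I$ be the complex disc $|z-s_0|\le2h$. Call $I$ *$t$-tame* if $X_t(\mathbb D_I)$ has diameter at most $\zeta$.

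Suppose that this diameter is at most $\Lambda'\zeta$, with $\Lambda'\ge1$. Cauchy's estimate bounds the derivative by $2\Lambda'\zeta/h$ on $|z-s_0|\le3h/2$. Consequently,
$$I\text{ can be cut into at most }C\Lambda'\text{ intervals that are }t\text{-tame}.\tag{16}$$
In particular, by (14), $[0,1]$ can be cut into at most $Ce^mn/p$ intervals that are $0$-tame.

Fix a pattern of quiet and loud blocks, and let $\mathcal I'\subseteq\mathcal I$ be the set of parameters with that pattern. Let $[a,b)$ be a block, and let $I$ be an $a$-tame interval containing some $s^*\in\mathcal I'$. By Lemma 6.4(ii),
$$\|X_b(z)-X_b(s^*)\|\le e^m\zeta=1\qquad\text{on }\mathbb D_I.\tag{17}$$
If the block is loud, we use (16) to cut $I$ into at most $Ce^m$ intervals that are $b$-tame.

If the block is quiet, let $P$ be the Taylor polynomial at $s_0$ of $X_b(z)-X_b(s^*)$, of degree $m'=8m$. Its coefficients are real matrices. By (17), its error on $|z-s_0|\le3h/2$ is at most $3(3/4)^{m'}\le\zeta$. By (15), $\|P\|\le2\Lambda\zeta$ on $I\cap\mathcal I'$.

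On the real line, $\|P\|^2$ is a polynomial of degree at most $2m'$. Hence the set
$$\{s\in I:\|P(s)\|\le3\Lambda\zeta\}$$
has at most $m'+1$ components. Those meeting $\mathcal I'$ have positive length. Consider one of them, of half-length $h'$.

Markov's polynomial inequality states that, on such an interval, differentiation multiplies the supremum norm of a real polynomial of degree at most $m'$ by at most $m'^2/h'$. Applying it repeatedly to linear functionals of $P$ gives
$$\|P^{(j)}\|\le(m'^2/h')^j\,3\Lambda\zeta$$
on the component. By Taylor's formula, $\|P(z)\|\le3e\Lambda\zeta$ within complex distance $h'/m'^2$ of the component.

Cut the component into $2m'^2$ equal intervals. The disc of each lies in this neighborhood and in $|z-s_0|\le3h/2$. Its image under $X_b$ therefore has diameter at most $2(3e+1)\Lambda\zeta$. Applying (16), we cover $I\cap\mathcal I'$ by at most $Cm^3\Lambda$ intervals that are $b$-tame.

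**Step 4: counting.** Repeat Step 3 through all blocks, discarding intervals that miss $\mathcal I'$. Then take the union over the at most $2^{n_b}$ patterns that occur. This covers $\mathcal I$ by at most $\mathcal N$ intervals that are $T$-tame, where, by Step 1,
$$\log\mathcal N=\log\frac{Ce^mn}p+n_b\log(Cm^3)+2\theta\eta T+\frac{Ckm^2}{\theta^4}.$$
For large $C_2$ we have $2C_1\log(Cm^3)/m\le\theta$. Thus
$$\log\mathcal N\le3\theta\eta T+\log\frac np+\frac{Ck}{\theta^6}\log^2\frac{2k}\theta.\tag{18}$$

On a $T$-tame interval of half-length $h$, Cauchy's estimate gives $\|X_T'(s)\|\le1/h$. Hence, for every $v>0$, the set
$$\{s\in\mathcal I:\|X_T'(s)\|\ge v\}$$
has Lebesgue measure at most $2\mathcal N/v$.

**Step 5: averaging.** For each fixed real $s$, the matrices $X_0(s)$ and $X_0'(s)$ are independent copies of $\Sigma\Omega$. Condition on $X_0(s)$. The component of $X_0'(s)$ along a top right singular vector of $D\Phi^T(X_0(s))$ is a centered Gaussian with standard deviation at least $\omega/2$. With conditional probability at least $1-p/4$, therefore,
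$$\|X_T'(s)\|\ge\frac{\omega p}8\,\|D\Phi^T(X_0(s))\|.$$

Integrate over $s\in[0,1]$, allow for the failure of (14), and apply Step 4. For every $\Lambda_0>0$,
$$\Pr\big(X_0\in\mathcal B,\ \|D\Phi^T(X_0)\|\ge\Lambda_0\big)\le\frac p2+\frac{16\,\mathcal N}{\omega p\,\Lambda_0}.$$
Taking $\Lambda_0=32\mathcal N/(\omega p^2)$ and using (18) completes the proof. $\blacksquare$

### Proof of Lemma 6.9

**The angles.** Let $j\in\{k',k''\}$ with $0<j<n$; in the other cases $\phi_j=0$. Put $\sigma=\cos\phi_j(X_{T_0})$.

There is a unit vector $x\in\mathrm{col}(X_{T_0})$ with $\|P_{\mathcal U_j}x\|\le\sigma$. This holds by definition if $j\ge k$, and by a dimension count if $j<k$. Passing to the orthogonal complements of both spaces preserves their largest principal angle. So there is also a unit vector $a\perp\mathrm{col}(X_{T_0})$ with $\|(I-P_{\mathcal U_j})a\|\le\sigma$. These vectors satisfy
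$$a^\top Aa\ge\lambda_j-2\sigma^2,\qquad x^\top Ax\le\lambda_{j+1}+2\sigma^2 .$$
Since $\lambda_j-\max\{\lambda_{j+1},0\}\ge\Delta$, we get
$$\Delta/4\ge\Gamma(X_{T_0})\ge\Delta-4\sigma^2 .$$
Thus $\chi_t=\tan\phi_j(X_t)$ satisfies $\chi_{T_0}\le3/\sqrt\Delta$.

The number $\chi_t$ is the least $\chi$ for which some subspace of $\mathrm{col}(X_t)$ of dimension $\min\{j,k\}$ lies in the cone
$$\|(I-P_{\mathcal U_j})x\|\le\chi\|P_{\mathcal U_j}x\| .$$
Apply $I+\eta A+\eta D'_t$ from Lemma 6.4(iv) to that subspace. If $\chi_t\le3/\sqrt\Delta$, then $C\xi(1+\chi_t)\le\Delta/8$, and so
$$\chi_{t+1}\le\frac{(1+\eta\lambda_{j+1})\chi_t+C\eta\xi(1+\chi_t)}{1+\eta\lambda_j-C\eta\xi(1+\chi_t)}\le\Big(1-\frac{\eta\Delta}2\Big)\chi_t+C\eta\xi .$$
Since $\xi\le c\Delta^2$, induction gives $\chi_t\le\Delta/40$ for all
$$t\ge T_1:=T_0+\big\lceil C(\eta\Delta)^{-1}\log(2/\Delta)\big\rceil .$$

**The smallest singular value.** For every full-rank $X$,
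$$\lambda_{\min}(S)\ge\lambda_k-2\sin^2\phi_{k''}(X),\qquad\lambda_{\max}(R)\le\lambda_k+2\sin^2\phi_{k'}(X).\tag{19}$$
Write $h_t=\sigma_{\min}(X_t)$. By (7), $h_{T_1}\ge e^{-C\eta T_1}h_0$.

The smallest singular value of $X_t(I-\eta G_t)$ is $h_t(1-\eta h_t^2)$, which increases with $h_t$. For $t\ge T_1$, Lemma 6.4(iv) and (19) therefore give
$$h_{t+1}\ge h_t(1-\eta h_t^2)(1+0.9\,\eta\lambda_k)\ge\Big(1+\frac{\eta\lambda_k}4\Big)\min\Big\{h_t,\sqrt{\lambda_k/2}\Big\}.$$
Hence $h_t^2\ge\lambda_k/2$ from the stated time onward. $\blacksquare$

### Proof of Lemma 6.10

Put $H=Q^\top XX^\top Q$ and $e=\sum_{i\le k}\lambda_i-\mathrm{tr}\,S$. Direct expansion gives
$$g(X)=\sum_{i\le k}\big(\lambda_i^2-\lambda_i(S)^2\big)+\|S-H\|_F^2$$
and
$$\|(A-XX^\top)Q\|_F^2=\|W\|_F^2+\|S-H\|_F^2 .$$
By interlacing and $S\succeq0$, we have $0\le\lambda_i(S)\le\lambda_i$. Hence
$$\lambda_ke+\|S-H\|_F^2\le g(X)\le2e+\|S-H\|_F^2.\tag{20}$$

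We next find a top-$k$ eigenspace $\mathcal U$ such that
$$v^2:=\|Q_\perp^\top P_{\mathcal U}\|_F^2\le e/\Delta.\tag{21}$$
Let $\pi_i=\|Q^\top u_i\|^2$. Since $\sum_i\pi_i=k$,
$$e=\sum_i(\lambda_i-\lambda_k)(\mathbf 1_{i\le k}-\pi_i),$$
and every term is nonnegative. If $\lambda_k>\lambda_{k+1}$, then $e\ge\Delta\sum_{i>k}\pi_i$, which is (21) for $\mathcal U=\mathcal U_k$.

Otherwise,
$$e\ge\Delta\Big(\sum_{i\le k'}(1-\pi_i)+\sum_{i>k''}\pi_i\Big).$$
Choose a subspace $\mathcal X'\subseteq\mathrm{col}(X)\cap\mathcal U_{k'}^\perp$ of dimension $k-k'$. Inside the eigenspace of $\lambda_k$, choose a subspace $\mathcal V$ of dimension $k-k'$ that contains the projection of $\mathcal X'$ onto that eigenspace. Then
$$\mathrm{tr}(P_{\mathcal V}QQ^\top)\ge\mathrm{tr}(P_{\mathcal V}P_{\mathcal X'})\ge k-k'-\sum_{i>k''}\pi_i .$$
Thus $\mathcal U=\mathcal U_{k'}\oplus\mathcal V$ satisfies (21).

Since $\|QQ^\top-P_{\mathcal U}\|_F=\sqrt2\,v$,
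$$\|XX^\top-P_{\mathcal U}AP_{\mathcal U}\|_F\le\|S-H\|_F+2\sqrt2\,v .$$
With (20) and (21), this proves the lower bound.

For the upper bound, write an orthonormal basis of $\mathcal U$ as $QV_1+Q_\perp V_2$, so that $\|V_2\|_F=v$. Then
$$e=\mathrm{tr}(V_2^\top RV_2)-\mathrm{tr}\big(S(I-V_1V_1^\top)\big)+2\langle V_2,WV_1\rangle\le\frac\Delta2v^2+2v\|W\|_F .$$
Here we used that $I-V_1V_1^\top$ is positive semidefinite with trace $v^2$. By (21), it follows that $e\le16\|W\|_F^2/\Delta$. Inserting this in (20) finishes the proof. $\blacksquare$

### Proof of Theorem 6.1

**Change of variables.** The matrices $Z_t=\Theta^{-1/2}X_t$ are the gradient descent iterates for $f(\Theta^{1/2}Z)$. Up to an additive constant, this function is $F(Z)$ with
$$\mathcal L(M)=\Theta^{1/2}\,(\mathrm{Id}+\mathcal E)(\Theta^{1/2}M\Theta^{1/2})\,\Theta^{1/2},\qquad A'=\Theta^{1/2}(A+\mathcal E(A_k))\Theta^{1/2}.$$
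We have $\|\mathcal L-\mathrm{Id}\|_{[2k]}\le C\delta$, and (3) gives $\|A'-A\|_2\le C\sqrt k\,\delta$. The singular values of $\Theta^{-1/2}\Sigma$ lie in $[\omega/2,2]$. If $\|X_0\|_2\le3$, then $Z_0\in\mathcal B$.

**The global phase.** Set
$$\gamma=\Delta/4,\qquad T_0=\lceil C_3K/(\eta\gamma)\rceil,\qquad\tau=\eta T_0,$$
and define $\xi$ as in Lemma 6.7. We choose the constants in the following order.

1. The constant $c_0$ is small enough for Lemmas 6.4–6.9.
2. The constant $C_3$ is large enough that the lower bound of Lemma 6.7 exceeds the upper bound of Lemma 6.8, the latter taken with $\theta=\gamma/12$ and failure probability $p/2$. This is possible because the logarithms of these bounds are at least $\gamma\tau/2-\log(C\tau\gamma^{-3/2})$ and at most $\gamma\tau/4+CK$, respectively.
3. The constant $c$ in (6) is small enough that the iteration is $\xi$-perturbed.

The matrix $Z_0$ has full rank almost surely. Outside an event of probability $p/2$, the condition $\|X_0\|_2\le3$ therefore implies $\Gamma(Z_{T_0})<\Delta/4$.

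The distance of each column of $\Omega$ from the span of the others is at least $p/(2k)$, except with probability $p/(2k)$. Hence
$$\sigma_{\min}(Z_0)\ge\frac{\omega p}{4k^{3/2}}$$
outside another event of probability $p/2$. Lemma 6.9 now applies to $Z_t$ for all $t\ge T_2:=\lceil CK/(\eta\Delta\lambda_k)\rceil$.

Multiplication by $\Theta^{1/2}$ changes the projector onto the column space by at most $C\delta$ in spectral norm. Thus, for all $t\ge T_2$,
$$\sin\phi_{k'}(X_t)\le\frac\Delta{20},\qquad\sin\phi_{k''}(X_t)\le\frac\Delta{20},\qquad\sigma^2_{\min}(X_t)\ge\frac{\lambda_k}4 .$$
By (19), these iterates satisfy the hypotheses of Lemma 6.10.

**The local phase.** Let $X=X_t$ with $t\ge T_2$, and put $f^\star=\frac14\sum_{i>k}\lambda_i^2$. If $\mathcal E\ne0$, then $\mathcal M_\star=\{A_k\}$. In that case Lemma 6.10 shows that $N=XX^\top-A_k$ satisfies
$$\|N\|_F^2\le\frac C{\Delta^2}\,g(X)\le\frac C{\Delta^3}\|(A-XX^\top)Q\|_F^2 .$$
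Since $\delta\le c\Delta^2$, this and (3) give
$$\tfrac12g(X)\le4(f(X)-f^\star)\le2g(X),\qquad\|\mathcal E(N)Q\|_F\le\tfrac12\|(A-XX^\top)Q\|_F.\tag{22}$$
These bounds are trivial when $\mathcal E=0$.

As $\nabla f(X)=(XX^\top-A+\mathcal E(N))X$, we conclude that
$$\|\nabla f(X)\|_F^2\ge\frac{\lambda_k}{16}\|(A-XX^\top)Q\|_F^2\ge c\,\lambda_k\Delta\,(f(X)-f^\star).$$
Also $\nabla F(Z_t)=\Theta^{1/2}\nabla f(X_t)$. Lemma 6.4(iii) therefore yields
$$f(X_{t+1})-f^\star\le(1-c\,\eta\lambda_k\Delta)\,(f(X_t)-f^\star)\qquad(t\ge T_2).$$

Finally, $g(X_{T_2})\le Ck/\Delta$ by Lemma 6.10. Using that lemma and (22) once more,
$$\min_{M\in\mathcal M_\star}\|X_tX_t^\top-M\|_F^2\le\frac{Ck}{\Delta^3}\,e^{-c\,\eta\lambda_k\Delta\,(t-T_2)}\qquad(t\ge T_2).$$
Since $\log(Ck/\Delta^3)\le CK$, the theorem follows. $\blacksquare$
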